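# Fragmentation, Not Induced Width, Determines the Complexity of Average-Reward Dynamic DCOPs

Claude

*Autonomous unpublished manuscript*

## Abstract

In a *Markovian Dynamic DCOP* (MD-DCOP), every constraint carries its own Markov chain, driven by the values of its variables. A static DCOP is easy when its constraint graph has small induced width, but it has not been known which graphs make an MD-DCOP easy. We settle this for every graph. Let $\phi_B(G)$ be the least $k$ such that deleting at most $B$ edges of $G$ leaves components with at most $k$ edges. We prove three results: (*i*) Approximating the optimal average reward on $G$ within $B$ takes polynomial time with exponent $\Theta(\phi_B(G))$. The lower bound uses no complexity assumption, and it implies that a graph class has an approximation scheme if and only if it is hyperfinite; (*ii*) Hardness persists with Boolean variables and constantly many local states, where stars are EXPTIME-hard to approximate and error $\epsilon$ per constraint on grids costs time $2^{\Theta(1/\epsilon^2)}$; and (*iii*) Under standard assumptions, the same parameter bounds from below the memory of any controller and the running time of any learner, the latter even when all chains mix rapidly.

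## Introduction

In a *Distributed Constraint Optimization Problem* (DCOP), agents choose values to maximize a sum of local rewards (Modi et al. 2005). The model is useful because algorithms can exploit the constraint graph. DPOP, for example, is exponential only in the induced width (Petcu and Faltings 2005).

Nguyen et al. (2014) introduced MD-DCOPs to bring this approach to problems in which current values influence future rewards. Their algorithms solve static DCOPs on the constraint graph at every step. The algorithm for which they claim optimality indexes its tables by the joint state, and it exhausted memory in their experiments. The algorithms with local tables scale but have no guarantee. This leaves a basic question open: on which graphs can one avoid the joint state space and remain near-optimal?

One method is always available: ignore a few constraints so that the graph falls into small pieces, and solve each piece by enumerating its joint states. We prove that, **on every graph and at every accuracy, this method is optimal up to a constant factor in the exponent**. In particular, small induced width does not help, and trees have no approximation scheme.

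The difficulty is that an approximate solution may abandon many constraints of its own choosing, so no fixed part of the graph can be trusted to hold a hard computation. We therefore make the constraints assemble the computation at random places. Any large connected group that collects reward eventually forms a Turing machine tape from its own members and demands an interactive proof from the controller. If the claim to be proved is false, the group loses members faster than they are replaced.

## Background: MD-DCOPs

An MD-DCOP $I$ has a simple constraint graph $G=(\mathcal X,\mathcal F)$ with no isolated vertices, $m=|\mathcal F|$ edges and maximum degree $\Delta$. It consists of:

- a finite domain for each variable $x\in\mathcal X$;
- a finite set $S_e$ of local states for each constraint $e\in\mathcal F$;
- transition probabilities $P_e(s'_e\mid s_e,d_e)$, where $d_e$ is the pair of values of the variables of $e$; and
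- rewards $f_e(s_e,d_e)\in[0,1]$.

At each step the agents see the joint state $\mathbf s$, choose a joint value $\mathbf d$, and earn $F(\mathbf s,\mathbf d)=\sum_e f_e(s_e,d_e)$. The local states then move independently.

As in the analysis of Nguyen et al. (2014), all transition probabilities are positive. All numbers are rationals written in binary. We write $|I|$ for the input length and $N$ for a bound on the sizes of the domains and local state sets. Logarithms are in base 2.

**Theorem 1 (Puterman 2005)** *The optimal average reward $\rho^*$ does not depend on the initial state, and some function $h$ satisfies*
$$h(\mathbf s)+\rho^*=\max_{\mathbf d}\Big[F(\mathbf s,\mathbf d)+\sum_{\mathbf s'}P(\mathbf s'\mid\mathbf s,\mathbf d)h(\mathbf s')\Big].$$
*Linear programming finds $\rho^*$ and an optimal policy in time polynomial in the size of the joint MDP.*

By optional stopping, every policy, even a randomized and history-dependent one, satisfies
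$$\mathbb E[\text{reward in the first }t\text{ steps}]\le\rho^*\,\mathbb E[t]+2\|h\|_\infty\tag{1}$$
for every bounded stopping time $t$.

An algorithm *solves $I$ within $B$* if it outputs a number in $[\rho^*-B,\rho^*]$. Algorithms are deterministic unless stated otherwise. We write $\mathsf E=\mathrm{DTIME}(2^{O(n)})$. This class contains EXPTIME-complete languages and, by the time hierarchy theorem, a language that cannot be decided in time $O(2^n)$.

## Motivating Domain

Consider sensors that track targets, with one constraint for each pair of cooperating sensors. The local state of a constraint is the position of its target. The sensors may be placed along a fence (a path), across a field (a square grid), or around one central sensor (a star).

For a static DCOP, the path and the star are trivial and the grid is the hard layout. For MD-DCOPs the order changes. With constant local size, we show that error $\epsilon m$ costs time $2^{\Theta(1/\epsilon^2)}$ on grids, up to polynomial factors, whereas on stars even error $0.99m$ costs time $2^{\Theta(m)}$.

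## Fragmentation

**Definition 1** *Let $c_k(G)$ be the least number of edges whose deletion leaves components with at most $k$ edges each, and let $\phi_B(G)=\min\{k:c_k(G)\le B\}$. A graph class is* hyperfinite *if for every $\epsilon>0$ there is a $k$ such that $c_k(G)\le\epsilon m$ for all its members.*

Planar graphs of bounded degree are hyperfinite (Lipton and Tarjan 1980). Stars are not, since a star has $c_k=m-k$ for $k\le m$.

### Algorithm Description

The following is the usual separator method.

**Step 1:** Delete edges so that every remaining piece has at most $k$ edges.

**Step 2:** Solve the joint MDP of each piece.

**Step 3:** Let each piece follow its own optimal policy, and report the sum of the optimal values.

### Theoretical Properties

**Theorem 2** *If Step 1 deletes at most $B$ edges, then Steps 2 and 3 take time $N^{O(k)}\mathrm{poly}(|I|)$, solve $I$ within $B$, and give a policy with average reward at least $\rho^*-B$. If $c_k(G)\le\epsilon^2m$ with $0<\epsilon<1$, then Step 1 can be done with at most $4\epsilon m$ deletions in time $2^{O(k)}\mathrm{poly}(m)$.*

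**Proof:** A piece has at most $N^k$ joint states and $N^{k+1}$ joint values. Any global policy induces a randomized history-dependent policy on each piece. Hence $\rho^*$ is at most the reported sum plus $B$. Rewards are nonnegative, so the combined policy earns at least that sum.

For Step 1, repeatedly find a connected edge set $Y$ with $1\le|Y|\le k$ that is touched by at most $\epsilon|Y|$ other edges. Delete those other edges and set $Y$ aside. To find $Y$, start from each edge and branch, to depth $2k$, on whether the next touching edge is kept or deleted. This phase deletes at most $\epsilon m$ edges.

Suppose that $m'$ edges remain when no such $Y$ exists. Restrict an optimal deletion set to them. Each resulting piece $Y$ is touched by more than $\epsilon|Y|$ deleted edges, and each deleted edge touches at most two pieces. Thus $\epsilon(m'-\epsilon^2m)\le2\epsilon^2m$, so $m'\le3\epsilon m$. Delete all $m'$ edges. ∎

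## Audited MD-DCOPs

We now prove the matching lower bound. We first describe a centralized machine and then show how constraints can run it.

### (Centralized) Auditors

**Definition 2** *An* auditor *is a one-tape machine with control states $Q$ and alphabet $\Sigma$. It starts in state $q_0$ on cell 1 of a blank tape and never moves to the left of that cell. In each step, a prover who sees the entire past supplies a bit. The control state, the scanned symbol and this bit determine a rational distribution over outcomes. An outcome is* pass, fail, *or a new control state, symbol and direction in $\{\mathrm L,\mathrm S,\mathrm R\}$, where $\mathrm S$ means stay.*

*The auditor is* $(T,\alpha)$-easy *if some prover makes it pass within $T$ steps with probability at least $1-\alpha$. It is* $(j,\beta)$-hard *if, under every prover, with probability at least $\beta$ it never passes and never leaves the first $j$ cells.*

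**Theorem 3 (Goldwasser, Kalai, and Rothblum 2015)** *Every language in $\mathsf P$ has a bounded-error, public-coin interactive proof whose verifier uses logarithmic space and polynomial time.*

By padding, every $L\in\mathsf E$ has such a verifier with space $O(n)$ and time $2^{O(n)}$. Taking the majority of $O(2^n)$ sequential runs reduces the error to $2^{-2^n}$ within the same bounds.

Our tapes will form at unpredictable places, so the input cannot be written on them in advance. We store it in the bias of a coin.

**Lemma 1** *For every $L\in\mathsf E$ there is an integer $C_1$ with the following property. Given a binary word $w$ of length $n\ge1$ and a rational $\xi\in[2^{-2^n},2^{-n}]$, one can build in polynomial time an auditor with $|Q|,|\Sigma|\le C_1$ that is $(\lceil\xi^{-C_1}\rceil,4\xi)$-easy if $w\in L$ and $(C_1n,2^{-2n-3})$-hard if $w\notin L$.*

**Proof:** Let $W$ be the integer with binary expansion $1w$. The auditor is a fixed program with coins of bias $1/2$, $1/W$ and $\xi$.

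1. Draw a word $v$ by repeatedly stopping with probability $1/2$ and otherwise appending a uniform bit. Let $V$ have binary expansion $1v$.
2. Toss the $1/W$-coin $16V^5$ times. If the frequency of heads differs from $1/V$ by at least $1/(4V^2)$, pass. Otherwise go to stage 3 with probability $\xi$, and repeat this test with probability $1-\xi$.
3. Run the amplified verifier for $L$ on $v$. Pass if it accepts and fail otherwise.

By Hoeffding's inequality, the frequency differs from $1/W$ by at least $1/(4V^2)$ with probability at most $2e^{-2V}\le2^{-V}$.

If $v\ne w$, then $|1/V-1/W|\ge1/(2V^2)$. The auditor then continues after each test with probability at most $1/2$, and reaches stage 3 with probability at most $\sum_{j\ge1}2^{-j}\xi=\xi$. If $v=w$, each test stops it with probability at most $2^{-W}\le\xi$. It then reaches stage 3 with probability at least $(1-\xi)/(2-\xi)\ge1/3$.

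Suppose that $w\notin L$. The auditor draws $v=w$, reaches stage 3 and fails with probability at least $2^{-2n-1}\cdot\frac13\cdot\frac34=2^{-2n-3}$. On this event it uses $O(n)$ cells.

Suppose that $w\in L$. With an honest prover, each of the following has probability at most $\xi$:

- drawing $|v|\ge\lceil\log(1/\xi)\rceil$;
- running more than $\lceil\xi^{-2}\rceil$ tests;
- reaching stage 3 with $v\ne w$; and
- rejecting $w$ in stage 3.

If none of these occurs, the auditor passes within $\xi^{-O(1)}$ steps. ∎

### Construction Description

Each constraint will hold one tape cell. A constraint with few states can name only a few possible neighbors on the tape, even if its variables have huge degree. The next lemma selects them.

**Lemma 2** *Given $G$ and a rational $\epsilon\in[0,1)$, one can build in polynomial time a graph $\Gamma$ with vertex set $\mathcal F$ and maximum degree $r\le\min(2\Delta,2/\epsilon)^{O(1)}$ such that the following holds for all $k$. If $U\subseteq\mathcal F$ and*
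$$|U|>m-c_k(G)+\epsilon m,$$
*then some connected component of $U$ in $G$ contains $k+1$ constraints that form a path in $\Gamma$. Here $2/0=\infty$.*

**Proof:** We build a subgraph $\Gamma_0$ of the line graph of $G$, and let $\Gamma$ join constraints at distance at most 3 in $\Gamma_0$. The cube of every connected graph has a Hamiltonian path (Karaganis 1968). It therefore suffices that $\Gamma_0[U]$ has a component with at least $k+1$ vertices, and hence a connected subgraph with exactly that many.

If $\Delta\le1/\epsilon$, let $\Gamma_0$ be the line graph. The claim is then the definition of $c_k$.

Otherwise let $\gamma=\epsilon/6$. On the set $\mathcal F_x$ of constraints at each variable $x$, place a graph of degree $\gamma^{-O(1)}$ in which any two disjoint sets of size at least $\gamma|\mathcal F_x|$ are joined by an edge. Below an absolute size, a clique will do. For every larger size, Alon (2021) constructs in polynomial time a 4-regular graph whose nontrivial eigenvalues have absolute value at most $3.6$. Join its vertices at distance at most $j$, where $j$ is least with $0.9^j<\gamma$. The expander mixing lemma gives the required property. Let $\Gamma_0$ be the union of these graphs.

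In the graph on $\mathcal F_x$, all but at most $3\gamma|\mathcal F_x|$ members of $U\cap\mathcal F_x$ lie in one component of the subgraph they induce. Indeed, if some component has size at least $\gamma|\mathcal F_x|$, then the others together are smaller than that. If all components are smaller and their total size is at least $3\gamma|\mathcal F_x|$, they can be grouped into two nonadjacent sets of size at least $\gamma|\mathcal F_x|$, which is impossible.

Remove the exceptional constraints at every variable, at most $6\gamma m=\epsilon m$ in total. More than $m-c_k(G)$ constraints remain, so some $k+1$ of them are connected in $G$. Any two remaining constraints that share a variable are connected in $\Gamma_0[U]$. ∎

Now fix $G$, $\epsilon$, $\Gamma$, an auditor, integers $k\ge0$ and $T\ge1$, and rationals $\beta\in(0,1]$ and $\delta\in(0,1)$. All variables are Boolean.

**Commands:** There are two kinds of command.

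- $\mathrm{step}(e,y)$, for $y\in\{0,1\}$, *concerns* the constraint $e$.
- $\mathrm{hand}(e,e',q,D)$, for $e'$ adjacent to $e$ in $\Gamma$, $q\in Q$ and $D\in\{\mathrm L,\mathrm R\}$, concerns $e$ and $e'$.

Number the commands $1,\dots,M$. Each constraint is concerned by at most $2+4r|Q|$ of them. A command will be identified by the length of a run of zeros. To measure this length, give $e$ the four *gates* $4a,4a+1,4a+2,4a+3$ for each command $a$ that concerns it, arranged in increasing order.

**Parameters:** Define, in order,
$$\omega=\beta(2r+2)^{-2k-2},\qquad\zeta=\frac{\delta^3\omega}{1000m^6},\qquad\kappa=\frac{\zeta}{2mT},\qquad\eta=\Big\lceil\frac{48M}{\beta\kappa}\Big\rceil^{-1},$$
$$\theta=\eta^{-(8M+3)}+1,\qquad\lambda=\frac{\delta}{16m^2T\theta},\qquad\mu=\frac{\delta\lambda\omega}{3m^2},\qquad\nu=\frac{\lambda\zeta}{1+2mT\theta}.\tag{2}$$
Here $\lambda$, $\mu$ and $\nu$ will be the rates of audits, revivals and noise. Note that $\nu\le\mu\le\lambda\le1/(16m)$.

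**Local states:** A constraint is *dead* or *live*. A live constraint stores:

- a left and a right pointer, each a $\Gamma$-neighbor or $\bot$;
- a tape symbol;
- either no head or a *head* $(q,D)\in Q\times\{\mathrm L,\mathrm S,\mathrm R\}$; and
- a timer, which is either *fresh* or records how many gates it has passed.

The number of local states is at most
$$65(r+1)^3|Q|^2|\Sigma|.\tag{3}$$

**Transitions and rewards:** A live constraint $e$ obeys four rules.

1. If its two variables differ, it dies.
2. If both are 0, its timer ceases to be fresh and passes its next gate $g$, if there is one, with probability $\eta^{2g}$.
3. Suppose that both are 1 and the timer is fresh. If $e$ holds a head, it dies. Otherwise it **earns reward 1**, blanks its symbol and draws its right pointer uniformly. With probability $\lambda$ it becomes a *root*, with left pointer $\bot$ and head $(q_0,\mathrm S)$. Otherwise it draws its left pointer uniformly. The timer stays fresh.
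4. Suppose that both are 1 and the timer is not fresh. If the last gate passed has the form $4a$ or $4a+2$, then $e$ dies. If it is $4a+1$, then $e$ *hears* command $a$ and executes it. In all other cases $e$ executes nothing. Its timer then becomes fresh, and it dies with probability $\kappa$.

There are no other rewards. A dead constraint whose variables are both 1 revives with probability $\mu$, with pointers $\bot$, a blank symbol, no head and a fresh timer. Finally, at every step, *noise* replaces the new state of each constraint by a uniform one with probability $\nu$. This makes all transition probabilities positive.

**Executing commands:** On $\mathrm{step}(e,y)$, the constraint $e$ does nothing unless it holds a head $(q,\mathrm S)$. If it does, it performs one auditor step with prover bit $y$. On *fail* it dies, and on *pass* it drops the head. On outcome $(q',\sigma,D)$ it writes $\sigma$ and takes the head $(q',D)$. It drops that head at once if $D\ne\mathrm S$ and its pointer in direction $D$ is $\bot$.

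On $\mathrm{hand}(e,e',q,D)$, the sender $e$ checks that it holds $(q,D)$ and that its pointer in direction $D$ is $e'$. If so, it drops the head. Otherwise it dies. The receiver $e'$ takes the head $(q,\mathrm S)$ if its pointer in the opposite direction is $e$, and does nothing otherwise.

### Theoretical Properties

A *block* is a value sequence $0^t1$. Suppose that the variables of some live constraints with fresh timers all play the same block, and that no noise occurs. We may draw the geometric waiting times of all gates at the start of the block, with the policy learning them only as they elapse. Let $\tau_{e,g}$ be the number of zeros after which $e$ would pass gate $g$. The block is *regular* if
$$\eta^{-(2g-1)}<\tau_{e,g}\le\eta^{-(2g+1)}\tag{4}$$
for all of these constraints and all their gates.

**Lemma 3** *Given the past, a block is irregular with probability at most $24M\eta$. In a regular block $0^t1$, the following hold among the participating constraints.*

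*(a) If $t=\eta^{-(8a+3)}$, then those concerned by $a$ hear it. The others execute nothing, and no constraint dies because of its timer.*

*(b) For any $t$, if one constraint hears $a$, then no other command is heard, and every constraint concerned by $a$ hears it or dies.*

**Proof:** We have $\mathbb E[\tau_{e,g}]\le2\eta^{-2g}$, so the upper bound in (4) fails with probability at most $2\eta$. The waiting time at gate $g$ alone is at most $\eta^{-(2g-1)}$ with probability at most $\eta$. There are at most $8M$ pairs $(e,g)$, which proves the first claim.

In (a), the gates passed are exactly those with $g\le4a+1$. In (b), hearing $a$ implies $\eta^{-(8a+1)}<t<\eta^{-(8a+5)}$, which determines $a$. By (4), every concerned constraint has then passed gate $4a$ and has not passed gate $4a+3$. ∎

We next show that an easy auditor lets the agents collect almost all of the reward.

**Lemma 4** *If the auditor is $(T,\zeta)$-easy, then $\rho^*\ge m-\delta$.*

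**Proof:** Call a joint state *tidy* if every live constraint has a fresh timer and no head.

**Step 1: The policy.** All variables always take the same value. Play proceeds in rounds, each beginning with a single 1. If the round did not start in a tidy state, it ends there.

Otherwise the policy serves, in turn, each constraint that now holds a head. It sends the bits of the successful prover by step commands, and follows each left or right move with the matching hand command. Command $a$ is sent as the block in Lemma 3(a). Service stops when the head vanishes, when $T$ auditor steps are complete, or when a command fails to have its intended effect.

Each service uses at most $2T$ blocks of length at most $\theta$. A round thus has length at most $1+2mT\theta$, and expected length at most
$$1+m(\lambda+\nu)\,2T\theta\le1+\frac{\delta}{4m}.\tag{5}$$

**Step 2: Rounds that start tidy.** The *tape* of a root is the maximal sequence starting at that root in which consecutive constraints point to each other, rightward and leftward respectively. Roots have left pointer $\bot$, and each constraint has only one left pointer. Hence, without noise, the tapes are disjoint blank paths. With regular blocks, each service reproduces a run of the auditor until the head leaves the tape. The head then vanishes harmlessly.

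Call the round *faulty* if noise occurs, a block is irregular, a $\kappa$-coin kills a constraint, or some run neither passes nor leaves its tape within $T$ steps. Noise has probability at most $m\nu(1+2mT\theta)=m\lambda\zeta$. The expected number of roots is at most $m\lambda$, and serving one causes a first fault of another kind with probability at most
$$\zeta+2T(24M\eta+m\kappa)\le3\zeta.$$
The round is therefore faulty with probability at most $4m\lambda\zeta$. If it is not faulty, nobody dies and it ends tidy.

**Step 3: Recovery.** Start from any state. In the absence of noise and new roots, one step of value 1 makes all live timers fresh, and a second removes all heads. So, except with probability $4m\lambda\le\delta/(4m)$, a tidy state is reached within two rounds.

Let $R=\lceil4m^2/(\delta\mu)\rceil$, so that $R+2\le5m^2/(\delta\mu)$. The probability of a faulty round among $R+2$ consecutive rounds is at most
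$$\frac{5m^2}{\delta\mu}\cdot4m\lambda\zeta=\frac{60m^5\zeta}{\delta^2\omega}<\frac{\delta}{4m}.$$
Every dead constraint has a chance $\mu$ to revive in the first step of each round. The probability that some constraint misses $R$ such chances is at most $m(1-\mu)^R\le m/(\mu R)\le\delta/(4m)$.

Consequently, each round after the first $R+2$ starts tidy with all constraints live, and so earns $m$, with probability at least $1-3\delta/(4m)$. Apply (1) and (5) to a growing number of rounds to obtain
$$\rho^*\ge\frac{m-3\delta/4}{1+\delta/(4m)}\ge m-\delta.\qquad∎$$

We now show that a hard auditor limits every policy to about the reward of small pieces.

**Lemma 5** *Let $u=m-c_k(G)+\epsilon m$. If the auditor is $(k+1,\beta)$-hard, then every policy, from every initial state, earns at most $(u+\delta)t+2m^2/(\lambda\omega)$ in expectation in its first $t$ steps. In particular, $\rho^*\le u+\delta$.*

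**Proof:** Call a step *rich* if more than $u$ constraints are rewarded in it. An *incident* is a pair of a step and a constraint that dies or is hit by noise in that step.

**Step 1: Rich steps set traps.** At a rich step, Lemma 2 gives a component $K$ of the rewarded constraints and a $\Gamma$-path $e_1,\dots,e_{k+1}$ in $K$. Choose them by a fixed rule before the transition is drawn. A *trap* is set on $K$ if, in this step:

- $e_1$ becomes a root and $e_2,\dots,e_{k+1}$ do not;
- their pointers form exactly this path, with $\bot$ at both ends; and
- noise hits no member of $K$.

Given the past, this has probability at least
$$\tfrac12\lambda\,2^{-k}(r+1)^{-2k-1}\ge2\lambda\omega/\beta.$$

The trap *closes* at the first later step with an incident in $K$. Before then, all variables of $K$ take equal values, by rule 1 and the connectivity of $K$. All members of $K$ therefore see the same sequence of blocks. The trap *leaks* if, after some step, it is still open and no constraint on the path holds a head.

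**Step 2: A trap leaks with probability at most $1-\beta/2$.** Consider the blocks begun before the trap closes or leaks. A block with no zeros kills the holder of the head. Any other completed block kills $e_1$ with probability at least $\kappa$. The expected number of these blocks is thus at most $1/\kappa$. By Lemma 3, one of them is irregular with probability at most $24M\eta/\kappa\le\beta/2$.

Now consider a regular block that does not close the trap. A step command either has no effect on the path or performs one auditor step at the head. For hand commands there are two cases.

- Suppose that a path member hears the command as sender. It survives, so it holds the stated head and points to the receiver. The receiver is then on the path and points back. By Lemma 3(b), it hears the command and takes the head.
- Suppose that a path member accepts a head as receiver. Its pointer names the sender, so the sender is on the path. By Lemma 3(b), the sender hears the command, and the first case applies.

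So no head can enter the path from outside, and none is lost in a handover. Up to the first irregular block or incident, the path carries out a run of the auditor. Each prover bit is fixed before the outcome of that auditor step is drawn. The policy and all other randomness thus define a randomized prover, which we extend arbitrarily if the simulation stops.

Unless some block is irregular, a leak requires this run to pass or to leave the first $k+1$ cells. That has probability at most $1-\beta$, which proves the claim.

**Step 3: Counting.** By Steps 1 and 2, each rich step sets a trap that never leaks with conditional probability at least $\lambda\omega$.

Suppose that a member of such a trap is rewarded at a later step $i$. Then the trap closes by step $i$, since otherwise the holder of the head also meets rule 3 at step $i$ and dies. Hence, if two non-leaking traps share a constraint, the earlier one closes no later than the step at which the later one is set. It follows that non-leaking traps are closed by distinct incidents. It also follows that those still open after $t$ steps are disjoint, so there are at most $m$ of them.

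The number of deaths is at most $m$ plus the number of revivals and noise hits. The expected number of incidents in $t$ steps is thus at most $m+m(\mu+2\nu)t\le m+3m\mu t$. Therefore
$$\lambda\omega\,\mathbb E[\text{number of rich steps}]\le2m+3m\mu t.$$
A rich step earns at most $m$, and any other step earns at most $u$. Since $3m^2\mu/(\lambda\omega)=\delta$, the lemma follows. ∎

Together, these lemmas give our main theorem.

**Theorem 4** *For every $L\in\mathsf E$ there are constants $c,C>0$ and an algorithm as follows. Its input is a graph $G$, integers $0\le k<m$ and $N$, rationals $\epsilon\in[0,1)$ and $\delta\in(0,1)$, and a word $w$, where*
$$N\ge\min(2\Delta,2/\epsilon)^C\qquad\text{and}\qquad|w|\le c\,(k+1)\log N.$$
*In time polynomial in $N$ and the input length, it outputs an MD-DCOP on $G$ with Boolean variables, rewards in $\{0,1\}$ and at most $N$ states per constraint, such that*
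$$w\in L\ \Rightarrow\ \rho^*\ge m-\delta,\qquad\quad w\notin L\ \Rightarrow\ \rho^*\le m-c_k(G)+\epsilon m+\delta.$$

**Proof:** Let $n=|w|$ and $\beta=2^{-2n-3}$, and build $\Gamma$ by Lemma 2. These determine $\omega$ and $\zeta$ in (2). Put $\xi=\zeta/4\le2^{-n}$, and note that $\log(1/\xi)$ is polynomial in the input length.

If $2^n<\log(1/\xi)$, we can decide $w\in L$ in polynomial time. We then output an instance whose rewards are all 1 or all 0.

Otherwise, take the auditor of Lemma 1 and $T=\lceil\xi^{-C_1}\rceil$. Merge every $b$ consecutive cells into one. This gives at most $C_1b$ control states and $C_1^b$ symbols, and it does not change the number of steps. Let $b=\lfloor c'\log N\rfloor$. For small enough $c'$ and large enough $C$,
$$b\ge\tfrac12c'\log N,\qquad(C_1b)^2C_1^b\le\sqrt N,\qquad65(r+1)^3\le\sqrt N.$$
By (3), there are at most $N$ local states.

Set $c=c'/(2C_1)$, so that $C_1n\le(k+1)b$. The merged auditor is $(T,\zeta)$-easy if $w\in L$ and $(k+1,\beta)$-hard otherwise. Lemmas 4 and 5 give the two bounds. Finally, $M$ and $\log(1/\eta)$ are polynomially bounded and $\log\theta=O(M\log(1/\eta))$. All probabilities therefore have polynomially many bits and can be computed in polynomial time. ∎

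## Complexity of Planning

The results of this section are unconditional.

**Corollary 1** *There is an absolute constant $c_0>0$ such that the following holds for every graph $G$ and every $0\le B<m$. MD-DCOPs on $G$ can be solved within $B$ in time $|I|^{O(\phi_B(G))}$. Every algorithm that does so in time $O(|I|^p)$, with $p\ge1$, has $p\ge c_0\,\phi_B(G)$.*

**Proof:** The upper bound is Theorem 2, with an optimal deletion set for $G$ built into the algorithm.

For the lower bound, fix $L\in\mathsf E$ that cannot be decided in time $O(2^n)$. Let $k=\phi_B(G)-1$, so that $c_k(G)>B$. Apply Theorem 4 with $\epsilon=0$, a constant $\delta<(c_k(G)-B)/2$, and the least admissible $N$, which is $O(2^{n/(c(k+1))})$.

A solution within $B$ is at least $m-\delta-B$ if $w\in L$, and at most $m-c_k(G)+\delta$ otherwise. It therefore decides $L$. The total time is $O((nN)^{C_2p})$, where $C_2$ depends only on $L$. If $p<c(k+1)/(2C_2)$, this is $O(2^n)$, a contradiction. ∎

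**Corollary 2** *A graph class admits, for every $\epsilon>0$, a polynomial-time algorithm that solves its MD-DCOPs within $\epsilon m$ if and only if it is hyperfinite.*

**Proof:** Theorem 2 handles hyperfinite classes. In any other class, there is an $\epsilon>0$ for which $\phi_{\epsilon m}(G)$ is unbounded. By Corollary 1, no single exponent works for all members. ∎

These two corollaries let the local state sets grow. The next one keeps them fixed, as in a sensor network that grows by adding sensors.

**Corollary 3** *Consider MD-DCOPs with Boolean variables and at most $N$ states per constraint.*

*(a) For every rational $\epsilon\in(0,1)$ there is a constant $N$ for which solving stars within $(1-\epsilon)m$ is EXPTIME-hard, and is impossible in time $2^{o(m)}\mathrm{poly}(|I|)$.*

*(b) For a sufficiently large absolute constant $N$, square grids can be solved within $\epsilon m$ in time $2^{O(1/\epsilon^2)}\mathrm{poly}(|I|)$, but not in time $2^{o(1/\epsilon^2)}\mathrm{poly}(|I|)$.*

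**Proof:** (a) Apply Theorem 4 to a star with $m=\Theta(n)$ edges, with $\epsilon/4$ in place of $\epsilon$, $k=\lfloor\epsilon m/4\rfloor$ and $\delta=\epsilon/5$. A solution is at least $\epsilon m-\delta$ if $w\in L$, and at most $\epsilon m/2+\delta$ otherwise. Taking $L$ to be EXPTIME-complete gives the first claim. Taking $L$ as in Corollary 1 gives the second.

(b) For the upper bound, cut the grid into squares of side at most $\lceil1/\epsilon\rceil$. For the lower bound, take an $\ell\times\ell$ grid, which has $m=2\ell(\ell-1)$ edges. Deleting fewer than $\ell/2$ edges leaves one column and more than half of the rows intact. Hence $c_k\ge\ell/2$ for $k=\lfloor m/4\rfloor$. Apply Theorem 4 with zero in place of $\epsilon$, $\delta=1/5$ and $\ell=\Theta(\sqrt n)$. Solving within $m/(4\ell)=(\ell-1)/2$ then decides $L$, and this accuracy has $1/\epsilon^2=\Theta(n)$. ∎

## Complexity of Learning

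A learner need not report $\rho^*$. It only has to act well. Under standard assumptions, this is no easier, even if the learner is given the transition probabilities.

A *controller* is a randomized Turing machine that is given $I$. At each step it reads the joint state and, with probability one, outputs a joint value. Its memory includes everything stored during and between steps. This covers every learner whose tables, counters and workspace have bounded size and precision.

**Theorem 5** *Assume that $\mathsf E\not\subseteq\mathrm{SPACE}(2^{\gamma n})$ for some $\gamma>0$. Then there is a constant $c_0>0$ such that the following holds for all $G$ and $0\le B<m$. A controller with memory $O(|I|^p)$, $p\ge1$, whose expected average reward is at least $\rho^*-B$ on every MD-DCOP on $G$ has $p\ge c_0\,\phi_B(G)$. No bound on its running time or speed of convergence is needed.*

**Proof:** Let $s$ be the memory bound. At step boundaries, the controller and environment form a Markov chain with $2^{O(s+|I|)}$ states. Let $P$ be its transition matrix and $\bar F$ its expected reward vector. The average reward is an entry of
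$$\lim_{z\uparrow1}(1-z)(\mathrm{Id}-zP)^{-1}\bar F.$$
By Cramer's rule, this limit is a ratio of coefficients of two determinants, viewed as polynomials in $1-z$. Such determinants can be computed in space polylogarithmic in the size of the matrix description (Borodin, Cook, and Pippenger 1983). The entries of $P$ and $\bar F$ come from absorption probabilities in the controller's configuration graph, and are computed in the same way.

The controller's average reward, which lies in $[\rho^*-B,\rho^*]$, can thus be compared with a threshold in space $\mathrm{poly}(s+|I|)$. The reduction in Corollary 1 then decides any fixed $L\in\mathsf E$ in space $2^{O(pn/\phi_B(G))}$. Choose $L\notin\mathrm{SPACE}(2^{\gamma n})$. ∎

The instances of Theorem 4 mix very slowly. Our last result shows that the dependence on $\phi_B$ survives rapid mixing. It uses the randomized Exponential Time Hypothesis (ETH), which states that, for some $\gamma>0$, no bounded-error algorithm decides 3-SAT with $n$ variables in time $O(2^{\gamma n})$ (Impagliazzo and Paturi 2001).

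**Theorem 6** *Assume randomized ETH. Then there is a constant $c_0>0$ such that the following holds for all $G$ and $0\le B<m$. Suppose that a controller uses time $O(N^p)$ per step, $p\ge1$, and earns at least $(\rho^*-B)t$ in expectation over its first $t=\lceil N^p\rceil$ steps on every MD-DCOP on $G$. Then $p\ge c_0\,\phi_B(G)$. This holds even for instances with domains of size $\mathrm{polylog}\,N$ in which every constraint is reset uniformly with probability at least $1/\mathrm{polylog}\,N$ per step.*

**Proof:** Choose $k$, $\epsilon=0$ and $\delta$ as in Corollary 1. Given a 3-CNF formula with $n$ variables, let the auditor have the prover write an assignment into $k+1$ cells, each holding $\lceil n/(k+1)\rceil$ bits. It then checks the clauses, which are stored in its control states. Both $|Q|$ and the running time $T$ are polynomial in $n$. The auditor is $(T,0)$-easy if the formula is satisfiable and $(k+1,1)$-hard otherwise.

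Use the construction above with $\beta=1$ and without timers. Each variable now has domain $\{\mathrm{collect},1,\dots,M\}$. The common value collect triggers rule 3. The common value $a$ triggers rule 4, with $a$ heard by exactly the live constraints it concerns. A dead constraint may revive whenever its variables agree.

Every block is now a single step, and commands are heard without error. The proofs of Lemmas 4 and 5 therefore apply with $\theta=1$. For fixed $G$, we have $N\le2^{n/(k+1)}\mathrm{poly}(n)$ and $\log N=\Theta(n)$. The quantities $M$, $1/\nu$ and $1/(\lambda\omega)$ are polynomial in $n$.

If the formula is satisfiable, the controller's expected reward per step is at least $m-\delta-B$. Otherwise, by Lemma 5, it is at most $m-c_k(G)+\delta+o(1)$. The gap is a positive constant, so constantly many simulated runs decide satisfiability with bounded error. They take time $N^{O(p)}=2^{O(pn/(k+1))}$, and ETH gives the bound. ∎

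## Related Work

**Related DCOP Models:** Nguyen et al. (2014) defined MD-DCOPs and proposed distributed versions of RVI Q-learning and R-learning. Our proofs do not use their convergence analysis. For static constraint problems, treewidth characterizes exact tractability under complexity assumptions (Grohe 2007), and it gives the optimal exponent up to a logarithmic factor (Marx 2010). Romero, Wrochna, and Živný (2021) give approximation schemes for all fractionally treewidth-fragile classes, which include trees and planar graphs, and they leave the converse open. Corollaries 1 and 2 are dynamic counterparts of these results. They identify a different parameter, cover every accuracy, lose no logarithm and need no assumption.

**Related MDP Models:** Planning in succinctly represented MDPs is EXPTIME-hard, exactly and approximately (Littman 1997; Lusena, Goldsmith, and Mundhenk 2001). Those results allow state variables to influence one another directly. Hardness for components coupled only through actions goes back to automata intersection (Kozen 1977) and restless bandits (Papadimitriou and Tsitsiklis 1999). Gimbert, Mascle, and Totzke (2024) prove EXPTIME-completeness for almost-sure control of identical copies of an MDP that is part of the input. Qu et al. (2020) show NP-hardness for networked average-reward problems and find approximate stationary points when interactions are weak. In all of these hardness results, the reduction chooses the interaction structure.

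The closest classification that we know is by Chen and Giménez (2010). Under a parameterized-complexity assumption, they show that exact classical planning on a class of causal graphs is tractable only if its components have bounded size. In exact planning no component can be abandoned, so the main obstacle addressed here does not arise.

**Related Techniques:** Unconditional polynomial lower bounds from the time hierarchy theorem appear in the work of Adachi, Iwata, and Kasai (1984). Theorem 3 is what lets us test an exponential-time computation with polynomially many bits of precision. Storing information in a coin's bias (Aaronson and Drucker 2011), signaling by elapsed time (Anantharam and Verdú 1996) and organizing finite-state agents into a tape (Angluin et al. 2005) are known ideas. Our contribution is the audit mechanism that makes them sound on an arbitrary graph, against a controller that sees every coin and may sacrifice any constraints.

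## Conclusions

MD-DCOPs combine a constraint graph with independent local dynamics, which suggests that the graph methods of static DCOPs should carry over. We have shown that, in the worst case, the graph helps only to the extent that it can be cut into small pieces. The parameter $\phi_B(G)$ gives the exponent of planning on every graph, and under standard assumptions it also limits the memory and time of learners.

The unconditional bounds use slowly mixing chains, and the bound for rapidly mixing chains uses growing local state sets. We have not classified the case in which local size and mixing time are both constant. Efficient guarantees beyond fragmentation require restrictions of this kind on the local models, and cannot follow from the constraint graph and positive transition probabilities alone.
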